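# Pursuit-Evasion Between a Speed-Limited Double-Integrator Pursuer and an Evader with Limited Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pursuer with acceleration at most $\bar a_P$ and speed at most $\bar v_P$ chases a single-integrator evader with speed at most $\bar v_E<\bar v_P$ in $\mathbb R^n$, $n\ge2$. Point capture is known to be possible if the evader never changes its velocity, and impossible if it may do so at will. We ask how often the evader has to turn, assuming that the pursuer observes its current velocity. If turns must be at least $\Delta$ apart, we prove that the pursuer can force point capture from every initial state if and only if

$$\Delta>\frac{(\bar v_P+\bar v_E)^2}{2\bar a_P(\bar v_P-\bar v_E)}\ \text{ for }\bar v_P\le3\bar v_E,\qquad \Delta>\frac{4\bar v_E}{\bar a_P}\ \text{ for }\bar v_P\ge3\bar v_E .$$

A small capture radius $\ell$ lowers this threshold by an amount of order exactly $\ell^{2/3}$. If instead the evader may turn $k$ times and starts far enough away, the optimal capture time is of order $k$. For $\eta=\bar v_P/\bar v_E-1\le1/2$, the time gained per turn lies between $2/\eta+4\ln2$ and $2/\eta+4\ln2+\eta$, in units of $\bar v_E/\bar a_P$. If capture also requires equal velocities, the larger value is exact for all $\eta\le1$.

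**Index Terms:** double integrator, dwell time, limited turns, pursuit-evasion games, velocity constraints.

## I. Introduction

In many pursuit-evasion (PE) problems, one player is faster and the other is more agile. A hare lets the hound come close and then doubles back, and the hound overshoots. Howland [1] analyzed this exchange of speed against maneuverability for animals, and it also arises when a heavy vehicle intercepts a light one. A real evader, however, cannot make abrupt turns arbitrarily often.

The classical models of this situation are Isaacs' homicidal chauffeur and isotropic rocket games [2], the second of which was studied in detail by Bernhard [3]. Both use a positive capture radius, as do recent feedback laws for Dubins pursuers [4]. The radius is needed: by the evasion theory of Pontryagin and Mishchenko [5], an evader without inertia can avoid exact coincidence with an inertial pursuer forever.

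Another line of work treats double-integrator players through the sets they can reach at a given time [6]. Zhao, Yan, He, Guan and Duan [7] introduced a hard bound on the pursuer's speed into this setting. They showed that the reachable set of a faster pursuer eventually contains that of the evader, and concluded that point capture is guaranteed [7, Lemma 6]. Their evader runs along one straight line. Saoud and Daher [8] then determined the reachable sets of this pursuer exactly and showed that the fastest interception can include a turn at top speed. Containment of reachable sets lets the pursuer intercept a path that it knows in advance. It does not cover an evader that reacts.

Thus an evader that never turns is caught, and an evader that turns freely escapes. Games with switching costs [9] and with a limited number of observations [10] have been studied, but we know of no result that locates the transition between these two cases.

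In this work, we locate it for the pursuer ($P$) and the evader ($E$) of [7]. We limit either the time between the turns of $E$, called the dwell time as in switched systems [11], or their number. The contributions are the following.

1. For every speed ratio above one, we find the exact dwell time above which $P$ can force point capture from every state. It diverges as the ratio tends to one and is constant for ratios of three or more. We also find the dwell time below which $E$ escapes from every state.
2. For a fixed speed ratio and a small capture radius $\ell$, we show that the first threshold drops by $\Theta(\ell^{2/3})$.
3. For a distant evader with $k$ turns, we show that the capture time is $\Theta(k)$. We determine the first two terms of the time per turn as the speed ratio tends to one. For capture with equal velocities and ratios up to two, we determine it exactly. The pursuer's strategy brakes before contact according to an explicit law.

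Section II formulates the games. Section III constructs the strategies and states the theorems. Section IV evaluates the formulas on examples, and Section V concludes.

## II. Problem Formulation

The players move in $\mathbb R^n$, $n\ge2$. We measure time in units of $\bar v_E/\bar a_P$ and length in units of $\bar v_E^2/\bar a_P$. The dynamics become

$$\dot x_P=v,\quad |\dot v|\le1,\quad |v|\le V,\qquad\quad \dot x_E=u,\quad |u|\le1, \tag{1}$$

where $V=\bar v_P/\bar v_E>1$. Put $\eta=V-1$ and $r=x_E-x_P$. The state is $(r,v)$. *Capture* occurs when $|r|\le\ell$, and *point capture* is the case $\ell=0$. A *rendezvous* occurs at time $t$ if $r(t)=0$ and $v(t)=u(t-)$.

The control $u$ is piecewise constant and right-continuous. A jump of $u$ is a *turn*, and an interval between turns is a *leg*. The evader chooses $u(0)$ freely. We consider two games.

- In the **dwell-time game**, every leg, including the first, lasts at least $\Delta>0$.
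- In the **$k$-turn game**, $E$ makes at most $k$ turns, at any times.

A strategy of $P$ assigns an admissible motion to each $u$, so that the motion on $[0,t]$ depends only on $u$ on $[0,t)$. Thus $P$ sees the velocity of $E$ but has no warning of turns. A strategy of $E$ chooses the turning times and the new velocities from the history of the state.

We say that $P$ *can force capture* if one strategy captures against every allowed $u$. We say that $E$ *can escape* if one strategy avoids capture forever against every admissible motion of $P$. Two strategies generate a play leg by leg, so these alternatives exclude each other.

Let $\Delta^*(\ell)$ be the infimum of the dwell times for which $P$ can force capture from every initial state. In the $k$-turn game with a given initial state, let $T_k$ be the infimum of the times by which $P$ can guarantee point capture. Define $T_k^{\rm rv}$ likewise for rendezvous, so that $T_k\le T_k^{\rm rv}$.

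The results are expressed through

$$\Delta_1=\begin{cases}\dfrac{V^2}{2\eta},&V\le2,\\[2mm] 2,&V\ge2,\end{cases}\qquad \Delta_2=\begin{cases}\dfrac{(V+1)^2}{2\eta},&V\le3,\\[2mm] 4,&V\ge3,\end{cases}\qquad \lambda(\eta)=\frac2\eta+4\ln2+\eta. \tag{2}$$

## III. Optimal Strategies

Subsections III-A and III-B give the strategies of $P$ and $E$ in the dwell-time game. Subsections III-C and III-D treat the $k$-turn game. Subsection III-E compares the guarantees of the two players.

### A. Strategies when the dwell time is long

The pursuer follows a moving average of the path of $E$, the classical Steklov mean, and controls its offset from that average.

First, $P$ brakes to rest, which takes time $t_0=|v(0)|\le V$. For $t\ge t_0$, define

$$m(t)=\frac12\int_{t-2}^{t}x_E(\max\{\tau,t_0\})\,d\tau,\qquad z=x_P-m .$$

Then $z(t_0)=-r(t_0)$ and $\dot z(t_0)=0$. Call a time $t$ *free* if $t\ge t_0+2$ and there is no turn in $(t-2,t]$. Other times are *blocked*.

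**Lemma 1 (Reduction to a stationary target).** *The pursuer can realize any motion of $z$ with $|\dot z|\le\eta$, with $|\ddot z|\le1$ at free times, and with $\ddot z=0$ at blocked times. At free times,*

$$r=u-z,\qquad v=u+\dot z. \tag{3}$$

*Proof.* Replace $u$ by $0$ before $t_0$. Then $\dot m=\frac12\int_{t-2}^tu\,d\tau$ and $\ddot m=\frac12(u(t)-u(t-2))$, so $|\dot m|\le1$ and $|\ddot m|\le1$. At free times, $m=x_E-u$, $\dot m=u$ and $\ddot m=0$. Hence $x_P=m+z$ satisfies (1) and (3). ∎

So $z$ has to reach the point $u$ of the unit ball. A turn moves this point and makes $z$ coast for two time units. From rest, and during free time, $z$ can cover a distance $D$ in time

$$F(D)=\begin{cases}\sqrt{2D},&D\le\eta^2/2,\\ D/\eta+\eta/2,&D\ge\eta^2/2.\end{cases}$$

Note that $\Delta_2=2+F(2)$. The next strategy approaches slowly and uses full effort only after $E$ has turned.

**Lemma 2 (Capture by a slow approach).** *Let $0\le\ell\le1$ and $\kappa=(\ell/2)^{2/3}$. If $\Delta>2+F(2-\kappa)$, then $P$ can force capture from every initial state.*

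*Proof.* Choose $0<\varepsilon<\min\{1,\eta\}$ with

$$2+\varepsilon+F(2-\kappa+6\varepsilon)<\Delta. \tag{4}$$

If $\ell>0$, require also $\ell/\sqrt2+4\varepsilon<\ell$.

After the first free time, each blocked interval has length $2$ and is followed by a free interval longer than $\varepsilon$. So from a speed of at most $\varepsilon$, the offset can stop within time $2+\varepsilon$ and distance $3\varepsilon$.

The offset first moves straight toward the origin, accelerating up to speed $\varepsilon$, and brakes when it gets there. It stops at a point $z_1$ with $|z_1|\le3\varepsilon$. From the next free time, it moves in the same way toward the current $u$. If it arrives before a turn, then $r=0$ by (3).

Otherwise $E$ turns from $u$ to some $u'$. Call this time $0$. Then

$$z=(1-\theta)u+\theta z_1,\qquad 0\le\theta\le1,\qquad |\dot z|\le\varepsilon,$$

and (3) holds by continuity with the old velocity $u$.

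*Case 1: $|u'-(1-\theta)u|\le2-\kappa$.* This always holds when $\ell=0$. The offset stops by time $2+\varepsilon$, within $2-\kappa+6\varepsilon$ of $u'$. It then moves to $u'$ as fast as possible. By (4), it arrives before $E$ may turn again.

*Case 2: $|u'-(1-\theta)u|>2-\kappa$.* The left side is at most $2-\theta$, so $\theta<\kappa$ and $|u'-u|>2-2\kappa>0$. The parallelogram law gives $|u+u'|^2\le8\kappa$. Now $P$ stops following $m$ and keeps its velocity. By (3),

$$r(\theta/2)=\frac\theta2(u+u')-\theta z_1-\frac\theta2\dot z(0).$$

Its norm is at most $\sqrt2\,\kappa^{3/2}+4\varepsilon=\ell/\sqrt2+4\varepsilon<\ell$. ∎

### B. Strategies when the dwell time is short

The evader runs until $P$ is about to overtake it and then almost reverses. To estimate the time this gains, put

$$H(t,s)=\int_0^t\min\{s+\tau,V\}\,d\tau .$$

For a state $(r,v)$ and $e\in\mathbb R^n$, define

$$g(t,e)=e\cdot r+t-H(t,e\cdot v),\qquad J(e)=e\cdot r+\tfrac12(V-e\cdot v)^2. \tag{5}$$

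Direct integration shows that the concave functions $t-H(t,0)$ and $t-H(t,-1)$ have their positive zeros at $\Delta_1$ and $\Delta_2$, respectively. The second equals $2$ at $t=2$.

**Lemma 3 (Lead along a leg).** *The functions $g(t,\cdot)$ and $J$ are convex. If $E$ runs with a unit velocity $e$ from the state $(r,v)$ at time $0$, then $e\cdot r(t)\ge g(t,e)$. As a function of $t\ge0$, this bound is concave, is nonincreasing for $t\ge1-e\cdot v$, and equals $J(e)-\eta t$ for $t\ge V-e\cdot v$.*

*Proof.* Convexity holds because $H$ is concave in $s$. Integrating $e\cdot v(\tau)\le\min\{e\cdot v+\tau,V\}$ gives the bound. The remaining claims follow from $\partial_tg=1-\min\{e\cdot v+t,V\}$. ∎

After a reversal, $E$ must first get past $P$. Call a unit vector $e'$ *clear* at $(r,v)$ if no motion of $P$ captures an evader running with velocity $e'$ during $[0,\,1-e'\cdot v]$. By Lemma 3,

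$$e'\text{ clear and }g(T,e')>\ell\quad\Longrightarrow\quad\text{no capture on }[0,T]. \tag{6}$$

Define the angle $\chi=\arctan\big((7\sqrt{V^2-1}+1)/13\big)$.

**Lemma 4 (Slipping past the pursuer).** *Let $e$ be a unit vector with $\rho=e\cdot r>\ell$ and $s=e\cdot v\ge1$. Put*

$$b=\frac{\rho+\ell}{1+s},\qquad \beta=0.6\,b+\frac{(V+1)\ell}{\rho-\ell}.$$

*Suppose that $\delta\in(0,\pi/2)$ and $c=\cos\delta$ satisfy*

$$\beta\le\tfrac17,\qquad c\ge0.9,\qquad V\sin\delta\le1,\qquad \sin\tfrac\delta2\,\cos\big(\chi+\tfrac\delta2\big)>\beta. \tag{7}$$

*Then, for every convex function $\varphi$ on $\mathbb R^n$, there is a clear $e'$ with $\varphi(e')\ge\min\{\varphi(-e),\varphi(-ce)\}$.*

*Proof.* Choose a unit vector $h\perp e$ with $r\in\operatorname{span}(e,h)$, and put $e_\pm=-ce\pm h\sin\delta$. The midpoint of $e_+$ and $e_-$ is $-ce$. It therefore suffices to show that either $-e$ is clear or both $e_+$ and $e_-$ are clear.

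Let $e'\in\{-e,e_+,e_-\}$ not be clear, and let capture occur at a time $t\le1-e'\cdot v\le s+2$. Since $e\cdot r(t)\ge-\ell$,

$$\psi(t):=b(1+s)-(s+0.9)t+t^2/2\ge0 .$$

By (7), $b<1/4$. Hence

$$\psi(1.2b)=b(0.72b-0.2s-0.08)<0,\qquad \psi(s+2)\le\tfrac14(1+s)-0.4(s+2)<0 .$$

As $\psi$ is convex, $t<1.2b$. The relative speed is at most $V+1$, so also $t\ge(\rho-\ell)/(V+1)>0$. Capture implies $|r+t(e'-v)|\le t^2/2+\ell$. Dividing by $t$ gives

$$|\,r/t-(v-e')\,|\le\beta. \tag{8}$$

Suppose now that $-e$ and one of $e_\pm$ both fail to be clear. The vector $v+e$ has a component of at least $2$ along $e$, and its orthogonal part has length at most $\sqrt{V^2-1}$. By (8) for $-e$ and $\beta\le1/7$, the angle between $r$ and $e$ is at most $\chi$. So there is a unit vector $N\perp r$ at an angle of at most $\chi$ from $h$.

Applying (8) to both velocities gives $|N\cdot(e_\pm+e)|\le2\beta$. However, $e_\pm+e$ has length $2\sin(\delta/2)$ and makes the angle $\delta/2$ with $\pm h$. Thus

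$$|N\cdot(e_\pm+e)|\ge2\sin\tfrac\delta2\cos\big(\chi+\tfrac\delta2\big)>2\beta,$$

a contradiction. ∎

From now on, on a leg with unit velocity $e$, we write $\rho=e\cdot r$ and $s=e\cdot v$. Then $\dot\rho=1-s$.

**Lemma 5 (Escape by repeated reversals).**

*(a) If $\ell=0$ and $|r(0)|>\eta\Delta_2$, then $E$ can escape with dwell time $\Delta_2$.*

*(b) There are $C,\ell_0>0$, depending only on $V$, with the following property. If $0<\ell<\ell_0$ and $|r(0)|>\eta\Delta_2+1$, then $E$ can escape with dwell time $\Delta_2-C\ell^{2/3}$.*

*Proof.* (a) We show by induction that each leg lasts for time $\Delta_2$ without capture and has $\rho>0$ at that time. On the first leg, $E$ takes $e=r(0)/|r(0)|$, and the claim follows from $\dot\rho\ge-\eta$.

Fix a small $\rho_0>0$. Once a leg has lasted $\Delta_2$, the evader continues until the first time at which

$$\rho\le\rho_0\quad\text{and}\quad s\ge1+\rho. \tag{9}$$

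Until then, $\dot\rho>-\rho$ whenever $\rho\le\rho_0$. So $\rho$ is positive up to and including that time, or forever if (9) never holds.

At that time, take $\delta=\rho/\cos\chi$. We have $\beta\le0.3\rho$, while $\sin\frac\delta2\cos(\chi+\frac\delta2)\sim\rho/2$ as $\rho\to0$. So if $\rho_0$ is small enough in terms of $V$, then (7) holds, and $c(1+\rho)>1+\rho/2$.

Let $\gamma\in\{1,c\}$. Using $H(\Delta_2,-1)=\Delta_2$ and comparing the integrands of $H$ on $[0,2]$, we obtain

$$g(\Delta_2,-\gamma e)=-\gamma\rho+H(\Delta_2,-1)-H(\Delta_2,-\gamma s)\ge-\rho+2(\gamma s-1)>0 .$$

Lemma 4 gives a clear $e'$ with $g(\Delta_2,e')>0$, and $E$ turns to $e'$. Lemma 3 and (6) complete the induction.

(b) Put $\rho_1=\ell^{2/3}$ and $\Delta=\Delta_2-C\rho_1$, where $\ell<1$. We now show that each leg lasts for time $\Delta$ without capture and has $\rho>\rho_1$ at that time. The first leg is as in (a).

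Once a leg has lasted $\Delta$, the evader continues until $\rho$ first equals $\rho_1>\ell$. At that time $s\ge1$, and $\beta\le(V+1+o(1))\ell^{1/3}$ as $\ell\to0$. Hence (7) holds for small $\ell$ with

$$\delta=4(V+1)\ell^{1/3}/\cos\chi .$$

Then $1-c\le C_1\rho_1$, where $C_1$ depends only on $V$.

The function $H(\Delta,\cdot)$ is nondecreasing and $\Delta$-Lipschitz. If $\Delta\ge2$, concavity gives $\Delta-H(\Delta,-1)\ge2(\Delta_2-\Delta)/(\Delta_2-2)$. So for $\gamma\in\{1,c\}$,

$$g(\Delta,-\gamma e)\ge\rho_1\Big(\frac{2C}{\Delta_2-2}-1-C_1\Delta_2\Big).$$

Choose $C$ so that the bracket exceeds $1$, and then choose $\ell_0$ so small that also $\Delta\ge2$. Lemmas 3 and 4 and (6) complete the induction as before. ∎

### C. Strategies when the number of turns is limited

In the $k$-turn game, a slow approach wastes time, and a fast one produces a large overshoot. The two losses balance when the closing speed $\nu$ follows the *braking law*

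$$\dot\nu=-\frac{\eta+\nu}{2+\eta+\nu}. \tag{10}$$

Under (10), the time and the distance needed to stop from speed $\nu$ are

$$S(\nu)=\nu+2\ln(1+\nu/\eta),\qquad B(\nu)=\tfrac12\nu^2+2\nu-2\eta\ln(1+\nu/\eta).$$

With $\lambda=\lambda(\eta)$, they satisfy

$$B(\nu)+\eta S(\nu)=(2+\eta)\nu+\tfrac12\nu^2,\qquad \eta S(\eta)-B(\eta)=\eta\lambda-\tfrac12(2+\eta)^2. \tag{11}$$

An *approach* over a distance $D$ is the following straight motion of $z$ from rest. The offset accelerates at rate $1$ and cruises if its speed $\nu$ reaches $\eta$. It switches to (10) as soon as the remaining distance equals $B(\nu)$. By (3), a completed approach to $u$ is a rendezvous.

Let $A(D)$ be the duration of the approach. The acceleration phase contributes at most $\eta^2/2$ to $\int(\eta-\nu)\,dt$, and the braking phase at most $\eta S(\eta)-B(\eta)$. Therefore

$$\eta A(D)-D=\int(\eta-\nu)\,dt\le\eta\lambda-2-2\eta. \tag{12}$$

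**Lemma 6 (Cost of a turn to the pursuer).** *Let $\hat\eta=\min\{\eta,\sqrt2\}$. Then $T_k^{\rm rv}\le k\lambda(\hat\eta)+C_0$ for all $k$, where $C_0$ depends only on $V$ and $|r(0)|$. The strategy does not depend on $k$.*

*Proof.* The pursuer may limit $|\dot z|$ to $\hat\eta$, so we write $\eta$ for $\hat\eta$ in this proof.

A *round* starts at a free time with $z$ at rest, and $z$ begins an approach to $u$. If a turn interrupts it, $z$ brakes at rate $1$ during free times. The next round starts at the first free time at which $z$ is at rest.

Let $d$ and $d'$ be the distances from $z$ to the unit ball at the start and the end of a round. We claim that a round of duration $L$ containing $j\ge1$ turns satisfies

$$\eta L+d'\le j\eta\lambda+d. \tag{13}$$

The length of the approach is $D\le2+d$. Suppose that it is interrupted after time $t$, at speed $\nu$, with distance $y$ covered. First let $j=1$. Then $L=t+2+\nu$, and $z$ travels the total distance $Y=y+2\nu+\nu^2/2$ along its line.

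If $Y\ge D$, then $d'\le Y-D$. Regard $Q=\eta(t+\nu)+Y$ as a function of $t$ along the approach. Its derivative is $\eta+\nu+(2+\eta+\nu)\dot\nu\ge0$, and its final value is $\eta A(D)+D$. By (12),

$$\eta L+d'\le2\eta+Q-D\le2\eta+\eta A(D)\le\eta\lambda+D-2\le\eta\lambda+d .$$

If $Y<D$, convexity of the distance to the ball gives $d'\le(1-Y/D)d$. Hence $Y+d'\le2+d$. Since $\eta\le2$ and $\eta t-y\le\eta A(D)-D$, inequality (12) gives $\eta L-Y\le\eta\lambda-2$. Adding the two bounds proves (13) for $j=1$.

Each further turn adds at most $2$ to $L$ and at most $2\eta$ to $d'$. Since $\lambda>4$, this proves (13) for all $j$.

The last round contains no turn and lasts at most $\lambda-2+d/\eta$, by (12). If $j_0$ turns precede the first round, that round starts by time $V+2+2j_0$, with $d\le|r(0)|+V(V+1)$. Summing (13) over the rounds proves the lemma. ∎

The evader uses the same law as a timetable and turns when $P$ catches up with it. Consider a leg with unit velocity $e$ that starts at time $0$. Let $J_0$ be the value of $J(e)$ at its start, and put

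$$t^*=(J_0-B(\eta))/\eta .$$

Call the leg *long* if $t^*\ge V-e\cdot v(0)$. Equivalently, at its start,

$$e\cdot r+\tfrac12(1-e\cdot v)^2\ge B(\eta)+\tfrac12\eta^2. \tag{14}$$

On a long leg, Lemma 3 gives $\rho(t^*)\ge g(t^*,e)=B(\eta)>0$.

**Lemma 7 (When to turn).** *Let $\varepsilon>0$. On a long leg, $E$ has a stopping rule that keeps $\rho>0$ from $t^*$ until it stops. If the rule stops at time $t\ge t^*$, the state at that time satisfies*

$$0<\rho\le B(\eta),\qquad s\ge1,\qquad \tfrac12(1+s)^2-\rho\ge2-\varepsilon, \tag{15}$$

$$\eta t+J(-e)\ge J_0+\eta\lambda-\varepsilon. \tag{16}$$

*Proof.* Choose $\nu_0\in(0,\eta)$ with $(2+\eta)\nu_0+\nu_0^2/2\le\varepsilon$. Let $\nu^*$ solve (10) with $\nu^*(t^*)=\eta$, and put $\rho^*=B(\nu^*)$, until the time $t_1$ at which $\nu^*$ reaches $\nu_0$. For $t\ge t_1$, put $\nu^*=0$ and $\rho^*=B(\nu_0)$. Then $\rho^*$ is Lipschitz and $\dot\rho^*=-\nu^*$ for $t\ne t_1$.

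The rule stops at the first $t\ge t^*$ with $\rho\le\rho^*$ and $s\ge1+\nu^*$. These times form a closed set.

Up to the stopping time, $\rho\ge\rho^*$. Indeed, this holds at $t^*$. If it failed later, then at some still earlier time both $\rho-\rho^*$ and its derivative $1+\nu^*-s$ would be negative, and the rule would already have stopped.

Hence $\rho=\rho^*$ at the stopping time. Together with $B(\nu)\le2\nu+\nu^2/2$, this gives (15). Moreover,

$$\eta t+J(-e)\ge\eta t-\rho^*+\tfrac12(2+\eta+\nu^*)^2 .$$

For $t<t_1$, we have $t=t^*+S(\eta)-S(\nu^*)$, so the right side equals $J_0+\eta\lambda$ by (11). It drops by at most $\varepsilon$ at $t_1$ and increases afterwards. This proves (16). ∎

### D. Algorithm

Algorithm 1 collects the pursuer's strategy from Lemma 6. It stores only the last two time units of $u$. Both $B$ and (10) are evaluated with $\hat\eta$.

**Algorithm 1: Pursuit of an evader with finitely many turns.**

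1. Brake to rest. From then on, apply $\dot v=\ddot m+\ddot z$, with $\ddot z=0$ at blocked times.
2. At the first free time with $\dot z=0$, accelerate $z$ toward $u$ at rate $1$, up to speed $\hat\eta$.
3. When $|u-z|=B(|\dot z|)$, brake according to (10) until $z=u$.
4. If $E$ turns during step 2 or 3, brake $z$ at rate $1$ during free times and return to step 2.

### E. Optimality of the strategies

All three theorems concern the system (1) with $n\ge2$, $V>1$ and the information pattern of Section II.

**Theorem 1 (Critical dwell times for point capture).** *Let $\ell=0$.*

*(a) If $\Delta>\Delta_2$, then $P$ can force capture from every initial state.*

*(b) If $\Delta\le\Delta_2$, then $E$ can escape from every initial state with $|r|>\eta\Delta_2$. In particular, $\Delta^*(0)=\Delta_2$.*

*(c) If $\Delta<\Delta_1$, then $E$ can escape from every initial state with $r\ne0$. If $\Delta>\Delta_1$, then $P$ can force capture from all initial states with $|r|$ and $|v|$ small enough.*

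*Proof.* Part (a) is Lemma 2 with $\ell=0$, and part (b) follows from Lemma 5(a).

For (c), let $\Delta<\Delta_1$. The evader uses the classical sidestep: at each multiple of $\Delta$, it chooses a unit vector $e\perp r$ with $e\cdot v\le0$. Then $g(t,e)\ge t-H(t,0)>0$ for $0<t\le\Delta$, so it is never captured.

Now let $\Delta>\Delta_1$ and $|r|,|v|\le\varepsilon$. The pursuer can be at rest at time $\varepsilon$. At time $\Delta$, it can be at any point within $H(\Delta-\varepsilon,0)$ of its resting place. The point $x_E(\Delta)$ is determined by $u(0)$ and lies within $\Delta+\varepsilon+\varepsilon^2/2$ of that place. Since $H(\Delta,0)>\Delta$, it is reachable for small $\varepsilon$. ∎

**Theorem 2 (Effect of a small capture radius).** *There are $C,\ell_0>0$, depending only on $V$, such that*

$$\Delta_2-C\ell^{2/3}\le\Delta^*(\ell)\le\Delta_2-0.3\,\ell^{2/3}\qquad\text{for }0<\ell<\ell_0 .$$

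*Proof.* The lower bound is Lemma 5(b). Since $F'\ge1/2$ on $(0,2]$, Lemma 2 gives $\Delta^*(\ell)\le\Delta_2-\frac12(\ell/2)^{2/3}$, and $2^{-5/3}>0.3$. ∎

**Theorem 3 (Value of a turn).** *Let $C_0$ be as in Lemma 6. The following bounds hold for all $k\ge0$.*

*(a) If $|r(0)|>\eta\Delta_2$, then*

$$(k+1)\Delta_2\le T_k\le k\,\lambda(\min\{\eta,\sqrt2\})+C_0 .$$

*(b) If $\eta\le1/2$ and $|r(0)|\ge2$, then*

$$k\Big(\frac2\eta+4\ln2\Big)\le T_k\le k\Big(\frac2\eta+4\ln2+\eta\Big)+C_0 .$$

*(c) If $\eta\le1$ and $|r(0)|\ge2$, then*

$$k\lambda(\eta)\le T_k^{\rm rv}\le k\lambda(\eta)+C_0 .$$

*Proof.* See the Appendix. ∎

## IV. Numerical Examples

Table I evaluates the closed formulas in physical units for $\bar a_P=1$ and $\bar v_E=0.5$. No simulation is involved. The first two rows use the parameters of Scenarios I and II of [7]. The last column lists the coefficients of $k$ in Theorem 3(a) or (b), rounded outward.

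**Table I. Critical dwell times and time gained per turn.**

| $\bar v_P$ | $\Delta_1$ | $\Delta_2$ | Time per turn, point capture |
|---|---|---|---|
| 10 | 1 | 2 | 2 to 2.81 |
| 2 | 1 | 2 | 2 to 2.81 |
| 0.75 | 1.125 | 3.125 | 3.38 to 3.64 |
| 0.6 | 1.8 | 6.05 | 6.38 to 6.49 |

In Scenario II of [7], the initial distance is $\sqrt{50}$, and the straight-running evader is reported to be caught at time $5.407$. This distance exceeds $(\bar v_P-\bar v_E)\Delta_2=3$. By Theorem 1, the same evader escapes forever if it may turn once every $2$ time units, and it is caught if its dwell time is any longer. Raising $\bar v_P$ from $2$ to $10$ changes neither threshold.

## V. Conclusion

We determined how often a slower, agile evader must be able to turn in order to avoid point capture by a speed-limited double integrator that observes its velocity. The critical dwell time is explicit and independent of the dimension $n\ge2$. Top speed beyond three times that of the evader does not lower it, while a small capture radius lowers it by $\Theta(\ell^{2/3})$. Against a distant evader with $k$ turns, Algorithm 1 is optimal for rendezvous up to an additive constant when $V\le2$. For point capture, it attains the first two terms of the time per turn as $V\to1$.

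We have not found the exact time per turn for point capture. The bounds differ by $\eta$ for $V\le3/2$ and by a bounded factor for larger $V$. The boundary between the winning regions for $\Delta_1\le\Delta\le\Delta_2$ also remains open.

## Appendix: Proof of Theorem 3

All upper bounds follow from Lemma 6 and $T_k\le T_k^{\rm rv}$.

For the lower bound in (a), $E$ follows Lemma 5(a) until its turns are used up. Each of the $k+1$ legs lasts at least $\Delta_2$ without capture, unless an earlier leg is never ended, in which case there is no capture.

For (b) and (c), note that $B(\eta)=\eta^2/2+2\eta(1-\ln2)$. Thus

$$B(\eta)+\tfrac12\eta^2<1.62\quad(\eta\le1),\qquad B(\eta)\le0.864\,\eta\quad(\eta\le\tfrac12). \tag{17}$$

The evader starts with $e=r(0)/|r(0)|$. This leg is long by (14) and (17). The concave function $g(\cdot,e)$ is positive at $0$ and at $t^*$, so there is no capture on $[0,t^*]$.

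While it has turns left, $E$ ends each leg by the rule of Lemma 7. If the rule never stops, $E$ is never caught. Otherwise we choose the next velocity so that the new leg is long and the game cannot end before its time $t^*$.

*Rendezvous.* Take $\varepsilon\le0.3$ and the new velocity $e'=-e$. The new leg is long by (14), (15) and (17). Before time $1+s$ on that leg, the component of $v$ along $e'$ is less than $1$, so the velocities differ. From time $1+s$ to $t^*$, Lemma 3 gives $e'\cdot r\ge B(\eta)>0$. So there is no rendezvous on $[0,t^*]$.

*Point capture.* Let $\eta\le1/2$ and $\varepsilon=0.1\eta^2$. We apply Lemma 4 with $\ell=0$ and $\sin(\delta/2)=0.9b$. By (15) and (17), $b\le0.216$. Hence

$$\beta=0.6b<\tfrac17,\qquad 1-c=1.62\,b^2<0.1,\qquad V\sin\delta<1 .$$

Also $\chi<34.3^\circ$ and $\delta/2<11.3^\circ$, so $\cos(\chi+\delta/2)>2/3$. Thus (7) holds.

Since $s\le V\le3/2$, we have $s(V+s)/(1+s)^2\le0.72$. Therefore

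$$J(-e)-J(-ce)\le(1-c)\,s(V+s)\le1.62\cdot0.72\,\rho^2\le0.9\,\eta^2 .$$

Lemma 4 gives a clear $e'$ with $J(e')\ge J(-e)-0.9\eta^2$, and $E$ turns to it. By (15), $J(-e)\ge\frac12(2+\eta)^2-B(\eta)$. It follows that

$$J(e')-B(\eta)-2\eta V\ge2-2.4\eta^2-2B(\eta)>0 .$$

As $V-e'\cdot v\le2V$, the new leg is long. By (6), there is no capture on $[0,t^*]$.

*Summation.* Number the legs $0,\dots,k$. Let $L_i$ be the duration of leg $i$, and let $J_i$ be the value of $J$ at its start, in its direction. By (16),

$$\eta L_i+J_{i+1}\ge J_i+\eta\mu\qquad(0\le i<k),$$

where $\mu=\lambda-\varepsilon/\eta$ for rendezvous and $\mu=\lambda-\eta$ for point capture. The last leg lasts at least $(J_k-B(\eta))/\eta$. So the game lasts at least

$$\sum_{i<k}L_i+\frac{J_k-B(\eta)}\eta\ \ge\ k\mu+\frac{J_0-B(\eta)}\eta\ \ge\ k\mu .$$

This proves (b). Letting $\varepsilon\to0$ in the rendezvous case proves (c). ∎
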